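\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\Rfull}{R_{\mathrm{full}}}

\begin{document}
\title{On the complexity of persuading a constrained receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Bayesian persuasion of a receiver who must respect lower and upper
bounds on the probability of each action. Su, Kempe and Subramanian asked
whether an optimal signaling scheme can be found in polynomial time, as it can
without such bounds. We determine the complexity of this problem for explicitly
given instances, with ties broken in favor of the sender. Its decision version
is NP-complete for every fixed number $k\ge1$ of constrained actions, and
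complete for the existential theory of the reals when $k$ is unbounded.

For sender utilities in $[0,1]$ and input length $N$, we compute a scheme within
an additive $\epsilon$ of optimal in time $(N/\epsilon)^{O(k)}$, against a
receiver who best-responds exactly. Under the Exponential Time Hypothesis, the
exponent cannot be improved to $o(k)$. For unbounded $k$, it is NP-hard to
distinguish sender utility $1-\epsilon$ from $\epsilon$.

All lower bounds hold for a state-matching receiver, a state-independent $0/1$
sender utility, and constraints that allow perfect state matching. Under the
same restrictions, it is NP-hard to decide whether tightening a single
constraint leaves the receiver at least as well off.
\end{abstract}

\section{Introduction}\label{sec:intro}

A department fills several kinds of positions, and its chair is going over the
recommendations of an advisor.

\begin{quote}
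\textsc{Nora:} Your list for the faculty track is much longer than last year's.

\textsc{Sam:} I would like to see all of them there.

\textsc{Nora:} As a group, they look better suited to our postdoc program.

\textsc{Sam:} Perhaps. But that program is capped now, and my second list fills
it exactly.

\textsc{Nora:} So to move anyone, I must drop someone from the second list.

\textsc{Sam:} You will find that it is not quite worth it.
\end{quote}

Sam has turned Nora's constraint against her. By filling the postdoc program, he
attaches an opportunity cost to it, and this cost makes a different
recommendation persuasive. He also controls how large the cost is, since it
depends on the quality of the second list. But a student who improves the second
list is no longer available for the first. Sam must thus choose his
recommendations together with the prices that sustain them.

The model behind this story is due to Su, Kempe and Subramanian~\cite{SKS}. They
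proved that with two states and two actions, a tighter constraint never hurts a
state-matching receiver facing a partially aligned sender, provided that it
still allows her to match the state. They also showed that this can fail with
three states. They left open whether the sender's problem can be solved in
polynomial time, whether it can be written as a linear program (LP), and whether
the usual obedience LP is optimal under their assumptions. They further asked
for which larger instances constraints remain beneficial. We answer the first
three questions in the negative (the first unless $\mathrm{P}=\mathrm{NP}$), and
determine how well the problem can be approximated. For the last question, we
show that recognizing these instances is NP-hard.

\subsection{The Model: An Overview}

As in Kamenica and Gentzkow~\cite{KG}, a sender commits to a randomized mapping
from states of the world to signals. The receiver sees the signal and takes an
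action. Her response maximizes her expected utility among those under which each
action $a$ has overall probability in a given interval $[L_a,U_a]$; she breaks
ties in favor of the sender. An action is \emph{constrained} if its interval is
not $[0,1]$. A constraint with $L_a=0$ is a \emph{cap}.

Our algorithm handles arbitrary utilities and constraints. Our lower bounds use
only what we call \emph{plain} instances. In these, the receiver weakly prefers
actions closer to the state, the sender's utility is $0$ or $1$ depending only
on the action, and all constraints are caps that would allow a fully informed
receiver to match the state. Plain instances satisfy the state-matching,
action-matching and feasibility assumptions of~\cite{SKS}.

\subsection{Our Results}

Without constraints, the sender solves an LP of polynomial size~\cite{DX}. With
constraints, the complexity is governed by the number $k$ of constrained
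actions. Below, $N$ is the input length, and \ER{} is the class of problems that
reduce in polynomial time to deciding whether a system of polynomial
inequalities has a real solution.

\begin{theorem}[Main results, stated informally]
Consider explicitly given instances with sender utilities in $[0,1]$.
\begin{enumerate}
\item Deciding whether the sender can attain a given utility is NP-complete for
each fixed $k\ge1$, and \ER-complete for unbounded $k$.
\item A scheme within an additive $\epsilon$ of optimal can be computed in time
$(N/\epsilon)^{O(k)}$, without relaxing the receiver's incentives or
constraints. Under the Exponential Time Hypothesis (ETH), time
$f(k)(N/\epsilon)^{o(k)}$ is impossible.
\item For unbounded $k$ and each fixed $\epsilon\in(0,1/2)$, it is NP-hard to
distinguish sender utility at least $1-\epsilon$ from at most $\epsilon$.
\item Deciding whether the receiver is at least as well off under given tighter
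constraints is NP-hard for $k=1$, and \ER-hard for unbounded $k$. As
in~\cite{SKS}, her utility is that of her favorite sender-optimal scheme.
\end{enumerate}
All lower bounds hold for plain instances.
\end{theorem}

No complexity assumption is needed to rule out an LP with rational data. The
sender's optimum is irrational already for three states and one cap
(Section~\ref{sec:example}), and with more states, one cap can force algebraic
numbers of any degree (Section~\ref{sec:receiver}). The usual obedience LP can
have value at most $\epsilon$ when the true optimum is at least $1-\epsilon$
(Section~\ref{sec:many}).

The lower bounds share one construction, in which a state-matching receiver
enforces arbitrary linear conditions on the sender's posteriors while caps
supply multiplication. The algorithm uses the fact that, once the tight
constraints are guessed, a linear relaxation of the set of sustainable prices
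has a greatest element. Prices can be rounded toward this element at little cost.

\subsection{Related Work}

The closest work is~\cite{SKS}, from which we take the model, the assumptions on
utilities, and the reduction to action recommendations. Quotas have also been
studied as a means of disciplining an informed party, by Frankel~\cite{Frankel}
in delegation and by Bergemann, Gan and Li~\cite{BGL} in persuasion. The quotas
in~\cite{BGL} fix the entire distribution of actions. In that special case the
sender's problem in our model remains an LP (Section~\ref{sec:discuss}). Lin and
Liu~\cite{LL} use optimal transport conditions, similar to those of our
Lemma~\ref{lem:prices}, for a sender who may deviate while keeping the
distribution of messages fixed.

Doval and Skreta~\cite{DS} and Babichenko, Talgam-Cohen and Zabarnyi~\cite{BTZ}
constrain the distribution of posteriors that the sender may induce. There, the
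response to a signal depends only on that signal's posterior. Here it depends on
all other signals as well.

Persuasion is known to be hard with a limited number of signals~\cite{DKQ}, with
combinatorial action sets~\cite{FS}, and in congestion games with many
resources~\cite{ZNX}. Our instances have one receiver, explicitly listed
actions, and unlimited signals. Like the hardness result of Zhou, Nguyen and
Xu~\cite{ZNX}, our Theorem~\ref{thm:gap} is independent of equilibrium
selection. Products of probabilities and payments arise in the joint design of
information and contracts~\cite{CC}, where the principal chooses the payments
directly. Irrational optimal schemes have been observed for queuing
systems~\cite{GKWZ}.

We borrow several technical ideas. The intermediate problem in
Section~\ref{sec:mixing} resembles the pooling problem~\cite{Haverly}. Encoding
Boolean choices in one nonconvex quadratic inequality is an idea of Pardalos and
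Vavasis~\cite{PV}. The existence of greatest prices is an analogue of the
lattice property of assignment markets~\cite{SS}.

\section{Problem Formulation}\label{sec:prob}

\subsection{States, Actions, and Utilities}

The states are $\Theta=\{\theta_1,\dots,\theta_n\}$, with prior $\mu$, and the
actions are $A=\{a_1,\dots,a_m\}$. The receiver's utility is $u(\theta,a)$ and
the sender's is $v(\theta,a)\in[0,1]$. We write $u_a,v_a\in\R^\Theta$ for the
utility vectors of action $a$, and $D=\max u-\min u$. The bounds satisfy
$0\le L_a\le U_a\le1$ and $\sum_aL_a\le1\le\sum_aU_a$. All data are rational and
listed in binary, with total length $N$. For a nonnegative vector $y$, we write
$|y|$ for the sum of its entries.

When $n=m$, we call $a_i$ the \emph{own action} of $\theta_i$, and $\theta_i$
the \emph{own state} of $a_i$. The receiver is \emph{state-matching} if
$u(\theta_i,a_j)$ is nondecreasing in $j$ for $j\le i$ and nonincreasing for
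$j\ge i$. She is \emph{strictly} state-matching if both monotonicities are
strict. The constraints are \emph{feasible} if
$L_{a_i}\le\mu(\theta_i)\le U_{a_i}$ for all $i$.

\begin{definition}[Plain Instance]
An instance is \emph{plain} if $n=m$, the prior has full support, the receiver
is state-matching, $v(\theta,a)\in\{0,1\}$ does not depend on $\theta$, and the
constraints are feasible caps.
\end{definition}

A state-independent sender is action-matching in the sense of~\cite{SKS}, since
the defining inequalities hold with equality.

\subsection{Signaling Schemes}

Suppose that signal $j$ has probability $\pi_j$ and posterior $p_j$. The
receiver chooses the joint probabilities $z_{jb}\ge0$ of signal $j$ and action
$b$ to solve
\begin{equation}\label{eq:receiver}
\max\sum_{j,b}z_{jb}\,(u_b\cdot p_j)\quad\text{subject to}\quad
\sum_bz_{jb}=\pi_j,\qquad L_b\le\sum_jz_{jb}\le U_b .
\end{equation}
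Among the optimal solutions, she picks one that is best for the sender.

By~\cite[Proposition~1]{SKS}, the sender may restrict himself to recommending
actions. Such a scheme is described by an \emph{outcome} $x=(x_a)_{a\in A}$,
where $x_a(\theta)\ge0$ is the joint probability of state $\theta$ and
recommendation $a$, and $\sum_ax_a=\mu$. We write
\[
q_a=|x_a|,\qquad V(x)=\sum_av_a\cdot x_a,\qquad R(x)=\sum_au_a\cdot x_a .
\]
The outcome is (ex ante) \emph{incentive compatible}, or IC, if following all
recommendations is an optimal solution of~\eqref{eq:receiver}. It is \emph{ex
post} IC if moreover $(u_a-u_b)\cdot x_a\ge0$ for all $a,b$.

Let $\OPT$ be the maximum of $V$ over IC outcomes. Following the convention
of~\cite[Theorem~2]{SKS}, the receiver's \emph{equilibrium utility} $R^*$ is the
maximum of $R$ over IC outcomes with $V(x)=\OPT$. Finally, let
$\Rfull=\sum_\theta\mu(\theta)\max_au(\theta,a)$.

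\subsection{Constraints and Prices}

\begin{lemma}\label{lem:prices}
An outcome with $L_a\le q_a\le U_a$ for all $a$ is IC if and only if there are
prices $\lambda\in\R^A$ such that for all $a,b$,
\begin{gather}
(u_a-u_b)\cdot x_a\ \ge\ q_a(\lambda_a-\lambda_b),\label{eq:obey}\\
\lambda_a>0\ \Rightarrow\ q_a=U_a<1,\qquad
\lambda_a<0\ \Rightarrow\ q_a=L_a>0.\label{eq:slack}
\end{gather}
The prices can be chosen with $|\lambda_a|\le mD$.
\end{lemma}

\begin{proof}
In~\eqref{eq:receiver}, delete the redundant bounds $L_b=0$ and $U_b=1$, and
dualize the remaining ones. Let $\lambda_b$ be the multiplier of the upper bound
minus that of the lower bound. By LP duality, a feasible solution is optimal if
and only if, for some multipliers satisfying complementary slackness, it assigns
each signal $j$ only to maximizers of $u_b\cdot p_j-\lambda_b$. For the obedient
solution, these conditions are~\eqref{eq:slack} and~\eqref{eq:obey}.

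For fixed $x$, the conditions are difference constraints on the prices and an
extra variable $\lambda_0=0$, with constants in $[-D,D]$. If they are solvable,
then shortest-path distances give a solution with $|\lambda_a|\le mD$. \qed
\end{proof}

In particular, the IC outcomes form a compact set, so $\OPT$ and $R^*$ are
attained.

A \emph{sign vector} is an $s\in\{-1,0,1\}^A$ with $s_a=1$ only if $U_a<1$, and
$s_a=-1$ only if $L_a>0$. There are at most $3^k$ of them. Given $s$, let
$T=\{a:s_a\ne0\}$, let $\bar q_a=U_a$ if $s_a=1$ and $\bar q_a=L_a$ if $s_a=-1$,
and define the box
\[
\Lambda_s=\{\lambda:\ 0\le s_a\lambda_a\le mD\text{ for }a\in T,\
\lambda_a=0\text{ for }a\notin T\}.
\]
An outcome within the bounds is then IC if and only if, for some $s$, it has
$q_a=\bar q_a$ on $T$ and satisfies~\eqref{eq:obey} for some
$\lambda\in\Lambda_s$.

We will twice use the following sensitivity theorem.

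\begin{lemma}[Cook et al.~\cite{CGST}; see Theorem 10.5 in \cite{Schrijver}]
\label{lem:sens}
Let $B$ be a matrix with $\nu$ columns, such that the inverse of each
nonsingular submatrix has entries of absolute value at most $\beta$. Suppose
that $\max\{c\cdot z:Bz\le b\}$ and $\max\{c\cdot z:Bz\le b'\}$ are both finite.
Then for each optimal solution $z$ of the first program, the second has an
optimal solution $z'$ with $\|z-z'\|_\infty\le\nu\beta\|b-b'\|_\infty$.
\end{lemma}

\subsection{An Example with Three States}\label{sec:example}

Let the prior be $(1,4,4)/9$. The receiver gets $1$ for matching the state and
$0$ otherwise. The sender gets $1$ if she plays $a_1$ and $0$ otherwise. The
only constraint is the cap $U_{a_2}=4/9$, so the instance is plain. We count
probability in ninths, write $x_{a_1}=(\alpha,\beta,\gamma)$, and let
$\lambda\ge0$ be the price of $a_2$.

The deviation from $a_1$ to $a_3$ gives $\gamma\le\alpha\le1$, so the sender
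obtains at most $t=2\alpha+\beta$. If $\lambda=0$, then also $\beta\le\alpha$,
and $t\le3$. If $\lambda>0$, then signal $a_2$ has mass $4$, and its deviation
to $a_3$ gives
\[
4\lambda\le x_{a_2}(\theta_2)-x_{a_2}(\theta_3)
=2x_{a_2}(\theta_2)+x_{a_2}(\theta_1)-4\le5-2\beta-\alpha .
\]
The deviation from $a_1$ to $a_2$ gives $\beta-\alpha\le t\lambda$. Substituting
$\beta=t-2\alpha$ yields $2t^2-t\le3\alpha(t+4)\le3(t+4)$, so $t\le1+\sqrt7$.
The sender attains this bound exactly when
\[
x_{a_1}=(1,\beta,1),\qquad x_{a_2}=(0,4-\beta,\beta),\qquad
x_{a_3}=(0,0,3-\beta),\qquad\beta=\sqrt7-1 .
\]
This outcome is IC with $\lambda=(3-\sqrt7)/2$.

Thus $\OPT=(1+\sqrt7)/9$, which is not the value of any LP with rational data.
Ex post IC schemes give the sender at most $1/3$, as do all schemes when the cap
is removed. Imposing the cap lowers $R^*$ from $7/9$ to $(10-2\sqrt7)/9$. The
example also meets the hypotheses of the three-state proposition stated without
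proof in~\cite[Section~5.1]{SKS}, which asserts that the receiver cannot lose.
That proposition therefore fails when ties are resolved as in the main theorem
of~\cite{SKS}.

\section{Our Main Result}\label{sec:main}

\begin{theorem}\label{thm:exact}
Consider the problem of deciding whether $\OPT$ is at least a given rational
number. For each fixed $k\ge1$, it is NP-complete on instances with at most $k$
constrained actions. Without a bound on $k$, it is \ER-complete. Both hardness
results hold for plain instances.
\end{theorem}

The proof has three steps. We first show that plain instances simulate a problem
of mixing materials according to recipes. We then show that mixing expresses
systems of bilinear inequalities, with one cap for each distinct multiplier.
Finally, we encode hard problems in such systems.

\subsection{From Mixing to Persuasion}\label{sec:mixing}

\begin{definition}[Mixing Problem]
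A \emph{mixing problem} has the following rational data.
\begin{itemize}
\item A set $M$ of \emph{materials} with supplies $\sigma_i>0$, and an amount
$\Delta>0$ of \emph{diluent}.
\item A nonempty set $C\subset M$ of \emph{marked} materials, an unmarked
material $\phi$ called the \emph{filler}, and a cap
$U_c\in[\sigma_c,\sigma_\phi]$ for each $c\in C$.
\item A nonempty set of \emph{products}. Product $a$ has its own unmarked
material $\tg(a)\ne\phi$, and a \emph{recipe}
$Y_a=\{y\in\R^M_{\ge0}:r\cdot y\le0\text{ for all }r\in F_a\}$ given by a finite
list $F_a$ of vectors.
\item A number $\Gamma>0$ such that every $y\in Y_a$ satisfies
$|y|\le\Gamma y(\tg(a))$. We also require every $y\in Y_a$ to vanish on $\phi$
and on the tags of all other products.
\end{itemize}
A \emph{plan} chooses $y_a\in Y_a$ and $d_a\ge0$ for each product, with
$\sum_ad_a=\Delta$ and with leftover $\ell=\sigma-\sum_ay_a\ge0$. It is
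\emph{admissible} if
\begin{equation}\label{eq:adm}
U_c\,y_a(c)\le(2|y_a|+d_a)\,\ell_c\qquad\text{for all products $a$ and all }c\in C.
\end{equation}
Its \emph{size} is $Z=\sum_a|y_a|$. Its \emph{load} is the sum of $U_c$ over the
marked materials that it uses in positive amount.
\end{definition}

In the instances built from mixing problems, we give the states masses with
total $W=2|\sigma|+\Delta$. Probabilities, caps and expected utilities are
measured in these units; dividing by $W$ normalizes them.

\begin{lemma}\label{lem:sim}
From a mixing problem, one can construct in polynomial time a number $H>0$ and a
plain instance whose caps are $(U_c)_{c\in C}$. Nothing else in the construction
depends on the caps. Every material is a state, the products are the actions
with sender utility $1$, and the following hold.
\begin{enumerate}
\item[(a)] For every IC outcome $x$, the vectors $y_a=x_a|_M$ belong to an
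admissible plan. Its size $Z$ satisfies $V(x)\le\Delta+2Z$ and
$R(x)\le\Rfull-HZ$.
\item[(b)] Every admissible plan of load at most $\sigma_\phi$ arises in this
way from an IC outcome for which both inequalities are equalities.
\end{enumerate}
In particular, suppose that $\sum_cU_c\le\sigma_\phi$, and let $Z^*$ be the
largest size of an admissible plan. Then
\begin{equation}\label{eq:values}
\OPT=\Delta+2Z^*,\qquad R^*=\Rfull-HZ^* .
\end{equation}
\end{lemma}

\begin{proof}
The idea is to make the receiver's utilities monotone by adding a steep slope,
and to force the sender to cancel the slope by mixing in a ballast state.

\emph{Construction.}
Let $\bar r$ be the largest absolute value of an entry of a vector in the lists
$F_a$. We list the actions from left to right, and assign each action $b$ a
vector $w_b\in\R^M$.
\begin{enumerate}
\item An action $o$, with $w_o=0$.
\item For each product $a$, a \emph{block}. It starts with three consecutive
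actions $a^-,a,a^+$, each with the vector
$w_a=-\Gamma\bar r\sum_{a'\ne a}\one_{\tg(a')}$. It continues with one
\emph{test} action for each $r\in F_a$, with the vector $w_a+r$.
\item An action $\phi$, with $w_\phi=0$.
\item An action $c$ for each marked material, with $w_c=\one_c$ and cap $U_c$.
\item An action $i$ for each remaining material, with $w_i=-\one_{C\cup\{\phi\}}$.
\end{enumerate}
The own state of $o$ is the \emph{ballast}, with mass $|\sigma|$. The own states
of the block actions are \emph{null} states, which share the mass $\Delta$
equally. The own state of an action named after a material $i$ is that material,
with mass $\sigma_i$.

Let $K=2\max_b\|w_b\|_\infty$. Define heights $h_b$ by starting at $h_o=0$ and
adding $K$ at each step up to the action $\phi$. Put $H=h_\phi+1$. Actions in
group~4 have height $H-1$, and those in group~5 have height $H$. The receiver's
utility from action $b$ is
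\[
h_b+w_b(i)\ \text{ for material }i,\qquad
-h_b\ \text{ for the ballast},\qquad 0\ \text{ for null states}.
\]

The ballast's utility is nonincreasing from left to right. Each material's
utility is nondecreasing up to the action $\phi$, where it equals $H-1$. From
there on it stays at $H-1$, with two exceptions: a marked material has utility
$H$ at its own action, and a material from group~5 has utility $H$ throughout
group~5. Hence the receiver is state-matching. Since $\sigma_c\le U_c<W$, the
instance is plain.

Call the signal of a product $a$ \emph{balanced} if it contains ballast mass
$|y_a|$. The heights then cancel, so
\begin{equation}\label{eq:balanced}
u_b\cdot x_a=w_b\cdot y_a\qquad\text{for every action }b.
\end{equation}

\emph{Proof of (a).}
Take prices from Lemma~\ref{lem:prices}; they are nonnegative and vanish outside
$C$. Fix a product $a$. Deviating to $a^\pm$ gains $\pm K$ times the difference
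between $|y_a|$ and the ballast mass, so the signal is balanced. The deviations
to the tests in its block then give $y_a\in Y_a$. It follows that
\begin{equation}\label{eq:tempt}
u_a\cdot x_a=0,\qquad u_c\cdot x_a=y_a(c)\quad\text{for }c\in C.
\end{equation}
Choose $d_a$ at least as large as the null mass in $x_a$, with
$\sum_ad_a=\Delta$. Then $q_a\le2|y_a|+d_a$, which gives the bound on $V(x)$.

To check admissibility, suppose that $y_a(c)>0$. By~\eqref{eq:obey}
and~\eqref{eq:tempt}, $y_a(c)\le q_a\lambda_c$. Hence $\lambda_c>0$ and
$q_c=U_c$. The deviation from $c$ to $\phi$ now gives
$U_c\lambda_c\le x_c(c)\le\ell_c$. Together, these inequalities
imply~\eqref{eq:adm}.

On the signal of product $a$, the receiver gets $0$, whereas matching its states
would give $H|y_a|$. On any other signal she gets at most what matching would
give. This proves the bound on $R(x)$.

\emph{Proof of (b).}
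Let the signal of product $a$ consist of $y_a$, ballast mass $|y_a|$, and null
mass $d_a$. For each marked $c$ that the plan uses, let signal $c$ consist of
mass $\ell_c$ of $c$ and mass $U_c-\ell_c$ of filler, and set
$\lambda_c=\ell_c/U_c$. The bound on the load ensures that there is enough
filler. Send all remaining mass of each state to its own action, and set all
other prices to $0$. The caps and~\eqref{eq:slack} hold. It remains to
check~\eqref{eq:obey}.

For a product $a$, obedience yields $0$. By~\eqref{eq:balanced}, an action in
another block yields at most $-\Gamma\bar r\,y_a(\tg(a))+\bar r|y_a|\le0$.
Actions in its own block yield at most $0$ because $y_a\in Y_a$, and those in
groups~1, 3 and~5 do so because $w_b\le0$. A marked action yields
$y_a(c)\le q_a\lambda_c$, by admissibility.

For a used marked material $c$, obedience yields $(H-1)U_c$ net of the price,
and no other action yields more. Every remaining signal recommends an action of
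price $0$ and contains only that action's own state. Thus the outcome is IC.

All null mass is in product signals, and outside these signals every state
receives its maximum utility. So both inequalities are tight. \qed
\end{proof}

\subsection{From Bilinear Inequalities to Mixing}

A \emph{bilinear system with $k$ multipliers} consists of a nonempty polytope
$P\subseteq[0,1]^\nu$ given by rational inequalities, rational affine functions
$t_1,\dots,t_k$ and $f_j,z_j$ ($1\le j\le J$) that map $P$ into $[0,1]$, and
indices $c(j)\in\{1,\dots,k\}$. A \emph{solution} is a point $\xi\in P$ with
\[
f_j(\xi)\le z_j(\xi)\,t_{c(j)}(\xi)\qquad\text{for all }j.
\]
Such systems can also express an equation $f=zt$: add $f\le t$ to the
description of $P$, and require both $f\le zt$ and $t-f\le(1-z)t$.

\begin{lemma}\label{lem:bilinear}
From a bilinear system with $k\ge1$ multipliers, one can construct in polynomial
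time a number $Z_0$ and a mixing problem with marked materials $1,\dots,k$, each
of supply $3$, and with $\sum_cU_c\le\sigma_\phi$, such that:
\begin{enumerate}
\item[(a)] Every plan has size at most $Z_0$, and $Z^*=Z_0$ if and only if the
system has a solution.
\item[(b)] For every admissible plan of size $Z_0$, there is a solution $\xi$
with $\ell_c=1+t_c(\xi)$ for all $c$.
\item[(c)] If all caps are lowered to $3$, then $Z^*=Z_0$ whether or not the
system has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=16(J+1)$ and $G=U+\nu+2k+1$. Add an index $j=0$ with $c(0)=1$ and
$z_0=0$. Define the affine functions
\[
g_0=\frac{7(1+t_1)}{U},\qquad
g_j=\frac{6(1+t_{c(j)})+2z_j+2f_j}{U}\quad(1\le j\le J).
\]
On $P$, they are nonnegative and sum to at most $1$.

The marked materials have cap $U$, the filler has supply $kU$, and $\Delta=1$.
There are \emph{wires} $\mathsf A_j$ of supply $1$ and $\mathsf B_j$ of supply
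$2$ for $0\le j\le J$, materials $\mathsf X_1,\dots,\mathsf X_\nu$ of supply
$1$, and \emph{padding} of supply $G+J+1$. All tags have supply $1$. The
products are $0,\dots,J$ and a \emph{hub}.

The recipe of product $j$ consists of the nonnegative multiples of the vectors
\[
\tg:1,\qquad c(j):g,\qquad\text{padding}:1-g,\qquad
\mathsf A_j:1-g,\qquad\mathsf B_j:g+z,
\]
for $g,z\in[0,1]$. Unlisted entries are $0$, so the entries sum to $3+z$. The
recipe of the hub consists of the nonnegative multiples of the vectors
\begin{gather*}
\tg:1,\qquad\mathsf X_i:\xi_i,\qquad
c:\ 2-t_c(\xi)-\sum_{j:c(j)=c}g_j(\xi),\\
\mathsf A_j:g_j(\xi),\qquad\mathsf B_j:2-g_j(\xi)-z_j(\xi),
\end{gather*}
for $\xi\in P$, with padding added so that the entries other than wires sum to
$G$. All entries are nonnegative. The parameters $g,z,\xi$ can be read off the
entries, so homogenizing with the tag gives explicit inequality descriptions of
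the recipes. We may take $\Gamma=G+3(J+1)$.

Apart from wires, a plan uses $2$ units of material per unit of tag in each
product $j$, and $G$ units per unit of tag in the hub. The wires have total
supply $3(J+1)$. So the size is at most $Z_0=G+5(J+1)$, with equality exactly
when all tags and wires are exhausted. Equivalently, the hub uses the vector of
some $\xi\in P$, and each product $j$ uses the vector with $g=g_j(\xi)$ and
$z=z_j(\xi)$. For every $\xi\in P$ these choices respect the supplies, and they
leave $\ell_c=1+t_c(\xi)$.

Consider~\eqref{eq:adm} for such a plan. The hub satisfies it, as the left side
is at most $2U$ and the right side is at least $2G$. For product $j$, it reads
\[
Ug_j\le(6+2z_j+d_j)(1+t_{c(j)}).
\]
For $j=0$, this says $d_0\ge1$, so product $0$ takes all the diluent. For
$j\ge1$ and $d_j=0$, it says $f_j\le z_jt_{c(j)}$. This proves (a) and (b).

With caps equal to $3$, the hub still satisfies~\eqref{eq:adm}. For product $j$,
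the left side is at most $3$ and the right side is at least $6$. Since $P$ is
nonempty, (c) follows. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof}

By Lemma~\ref{lem:bilinear} and~\eqref{eq:values}, solvability of a system with
$k$ multipliers reduces to the sender's problem for a plain instance with $k$
caps.

\paragraph{NP-hardness for one multiplier.}
Take a 3-SAT formula on $p$ variables, with three distinct variables in each
clause. The polytope $P$ has coordinates $b_i,w_i$ ($1\le i\le p$) and $s_i,e_i$
($0\le i\le p$), all in $[0,1]$. We require $s_p=e_p=0$ and
\[
4s_{i-1}=3b_i+s_i,\qquad16e_{i-1}=9b_i+6w_i+e_i,\qquad w_i\ge b_i+s_i-1 .
\]
We also require that in each clause, the literal values ($b_i$ or $1-b_i$) sum
to at least $1$. Taking $b_i=1/2$ and $w_i=b_is_i$ shows that $P$ is nonempty.
The only bilinear inequality is $e_0\le s_0\cdot s_0$.

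On $P$ we have the identity
\[
16(e_{i-1}-s_{i-1}^2)=9b_i(1-b_i)-6(b_is_i-w_i)+(e_i-s_i^2).
\]
A satisfying assignment, with $w_i=b_is_i$, therefore gives $e_0=s_0^2$.

Conversely, every point of $P$ satisfies $b_is_i-w_i\le b_i(1-b_i)$. If
$s_i\le1-b_i$, this follows from $w_i\ge0$. Otherwise, it follows from
$b_is_i-w_i\le(1-b_i)(1-s_i)$. The identity now gives
\[
e_0-s_0^2\ \ge\ 3\sum_{i=1}^p16^{-i}\,b_i(1-b_i).
\]
In a solution, all $b_i$ are thus $0$ or $1$, and they satisfy the formula.

\paragraph{\ER-hardness.}
It is \ER-hard to decide whether a system of equations of the forms $x=1$,
$x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$~\cite{AAM}.
Halve all variables. The ranges and linear equations define a polytope
$P\subseteq[1/4,1]^\nu$, and the other equations become $1/4=\xi_i\xi_j$, which
a bilinear system can express. If $P$ is empty or there are no such equations,
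we decide the input by linear programming and output a fixed bilinear system
with the same answer.

\paragraph{Membership.}
Lemma~\ref{lem:prices} expresses the question as an existential formula of
polynomial size over the reals, so the problem is in \ER.

Now fix $k$. For a sign vector $s$ and $\lambda\in\Lambda_s$, let $X(s,\lambda)$
be the polytope of outcomes that respect the bounds, have $q_a=\bar q_a$ on $T$,
satisfy~\eqref{eq:obey}, and reach the required sender utility. Its coefficients
are affine in at most $k$ prices. The answer is yes if and only if some
$X(s,\lambda)$ has a vertex.

A certificate consists of $s$ and of $nm$ constraints that define this vertex.
The verifier must decide whether, for some $\lambda\in\Lambda_s$, making these
constraints tight determines a unique point, and this point lies in
$X(s,\lambda)$. By Cramer's rule, this is a system of polynomially many sign
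conditions on polynomials in at most $k$ variables. The polynomials have
polynomial degree and bit length, and can be computed by interpolation. For a
fixed number of variables, such a system can be decided in polynomial
time~\cite{Renegar}. \qed

\subsection{Consequences for the Receiver and for Optimal Schemes}
\label{sec:receiver}

\begin{theorem}\label{thm:benefit}
Given a plain instance and tighter feasible caps on the same actions, it is
\ER-hard to decide whether $R^*$ is at least as large under the tighter caps as
under the original ones. The problem is NP-hard when only one action is capped.
\end{theorem}

\begin{proof}
Use the instances of Section~\ref{sec:proof}, and let the tighter caps equal
$3$. By Lemma~\ref{lem:bilinear}(c) and~\eqref{eq:values}, the tighter caps give
the receiver $\Rfull-HZ_0$. The original caps give her the same utility if the
bilinear system has a solution, and strictly more otherwise. \qed
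\end{proof}

\begin{proposition}
For every algebraic number $\alpha\in(0,1)$, there are a plain instance with one
cap and a state in which every optimal IC outcome gives the sender conditional
expected utility exactly $(2-\alpha)/3$.
\end{proposition}

\begin{proof}
Let $\alpha$ have degree $\nu$. Use the variables
$\xi_1,\dots,\xi_\nu\in[0,1]$, the single multiplier $t_1=\xi_1$, and the
equations $\xi_{i+1}=\xi_it_1$. The minimal polynomial of $\alpha$ becomes a
linear equation in the $\xi_i$. Confine $\xi_1$ to a rational interval that
contains $\alpha$ and no other root. The unique solution has $t_1=\alpha$. By
Lemmas~\ref{lem:sim} and~\ref{lem:bilinear}(b), every optimal outcome sends
exactly $2-\alpha$ of the $3$ units of the marked state to products. \qed
\end{proof}

\section{Approximation with Few Constrained Actions}\label{sec:few}

\begin{theorem}\label{thm:approx}
Given any instance with $k\ge1$ constrained actions and $\epsilon\in(0,1)$, one
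can compute in time $(N/\epsilon)^{O(k)}$ a signaling scheme whose sender
utility is at least $\OPT-\epsilon$. Here the receiver
solves~\eqref{eq:receiver} exactly and breaks ties in favor of the sender.
\end{theorem}

For fixed prices, the sender's problem is an LP, so it is natural to try all
prices on a grid. The difficulty is that an arbitrarily small change in prices
can make a recommendation impossible to sustain. We will round prices upward,
toward a greatest sustainable price vector. This keeps~\eqref{eq:obey} exact and
causes only small errors in the masses. The next lemma shows that such errors
are harmless.

\begin{lemma}\label{lem:repair}
Let $\gamma\ge0$. Suppose that vectors $x_a\ge0$ and prices $\lambda$
satisfy~\eqref{eq:obey}, $\sum_ax_a\le\mu$, and $\sum_aq_a\ge1-\gamma$. Suppose
also that for all $a$,
\[
L_a-\gamma\le q_a\le U_a,\qquad
\lambda_a>0\Rightarrow q_a\ge U_a-\gamma,\qquad
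\lambda_a<0\Rightarrow q_a\le L_a .
\]
Then the scheme with signals $x_a$ and one more signal $\mu-\sum_ax_a$ gives the
sender at least $V(x)-4m^4\gamma$.
\end{lemma}

\begin{proof}
Consider~\eqref{eq:receiver} for this scheme, giving signals of mass $0$
arbitrary posteriors. It is feasible because $\sum_aL_a\le1\le\sum_aU_a$. Modify
its right-hand side as follows: give the extra signal mass $0$, replace $L_a$ by
$\min(L_a,q_a)$, and replace $U_a$ by $q_a$ whenever $\lambda_a>0$. Each entry
changes by at most $\gamma$. In the modified program, obedience is feasible and
satisfies complementary slackness with $\lambda$, so it is optimal.

The constraint matrix is that of a transportation problem, hence totally
unimodular, and it has $\nu=m(m+1)$ columns. By Lemma~\ref{lem:sens} with
$\beta=1$, the original program has an optimal solution within $\nu\gamma$ of
obedience in each coordinate. This response gives the sender at least
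$V(x)-\nu^2\gamma$, and $\nu\le2m^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:approx}]
Let $\tau=1/\lceil17m^5/\epsilon\rceil$ and $\eta=\tau^2$. The algorithm tries
every sign vector $s$. Fix one, with its $T$, $\bar q$ and $\Lambda_s$.

\emph{Greatest prices.}
Say that a distribution $p$ on $\Theta$ \emph{supports} action $a$ at $\lambda$
if
\[
p\le\mu/\tau\qquad\text{and}\qquad
(u_a-u_b)\cdot p\ge\lambda_a-\lambda_b\ \text{ for all }b .
\]
These conditions are jointly linear in $(p,\lambda)$. Let $Q$ be the set of
$\lambda\in\Lambda_s$ at which every $a\in T$ with $\bar q_a\ge\tau$ has a
supporting distribution. It is the projection of an explicit polytope. If $Q$ is
empty, discard $s$.

The set $Q$ is closed under coordinatewise maximum. Indeed, let
$\lambda,\lambda'\in Q$, and consider such an action $a$, say with
$\lambda_a\ge\lambda'_a$. Passing from $\lambda$ to the maximum keeps the price
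of $a$ and lowers no other price, so a distribution that supports $a$ at
$\lambda$ still does. Hence the maximizer $\bar\lambda$ of $\sum_a\lambda_a$
over $Q$ is the greatest element of $Q$. We compute it with one LP.

\emph{The algorithm.}
Let $\kappa$ be a sufficiently large polynomial in $N$ and $\log(1/\tau)$, as
specified below, and let
\[
\mathcal G=\{\,j2^e:\ j,e\in\mathbb Z,\ 0\le j\le2/\eta,\
|e|\le\kappa+\log_2(2/\eta)\,\}.
\]
If $d=0$ or $2^{-\kappa}\le d\le2^\kappa$, then $\mathcal G$ meets
$[(1-\eta)d,d]$. For $d>0$, take $\eta d/2<2^e\le\eta d$ and
$j=\lfloor d/2^e\rfloor$.

For every $g\in\R^A$ with $\bar\lambda_a-g_a\in\mathcal G$ on $T$ and $g_a=0$
elsewhere, maximize $V(x)$ over $x\ge0$ and $\lambda\in\Lambda_s$, subject to
\begin{gather*}
\lambda\ge g,\qquad\sum_ax_a\le(1+2\tau)\mu,\qquad\sum_aq_a\ge1-m\tau,
\qquad L_a-\tau\le q_a\le U_a,
\end{gather*}
and to the following conditions.
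\begin{itemize}
\item For $a\in T$: $q_a=\bar q_a$ if $\bar q_a\ge\tau$, and $q_a=0$ otherwise.
In addition, \eqref{eq:obey} holds for all $b$.
\item For $a\notin T$: $(u_a-u_b)\cdot x_a\ge-q_ag_b$ for all $b$.
\end{itemize}
This is an LP, because $q_a$ is a constant for $a\in T$. In total we solve at
most $(3|\mathcal G|)^k=(N/\epsilon)^{O(k)}$ such programs, each of polynomial
size.

Let $(x,\lambda)$ be the best solution found. Since $\lambda\ge g$, it
satisfies~\eqref{eq:obey} for all $a$ and $b$. The vectors $x_a/(1+2\tau)$
satisfy the hypotheses of Lemma~\ref{lem:repair} with $\gamma=(m+2)\tau$, and
their value is at least $V(x)-2\tau$. We output the scheme from that lemma. It
gives the sender at least $V(x)-2\tau-12m^5\tau$. It therefore suffices to show
that one of the programs has value at least $\OPT-(m+2)\tau$, for then the total
loss is at most $17m^5\tau\le\epsilon$.

\emph{One of the programs has a good solution.}
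Let $x^*$ be an optimal outcome, with prices $\lambda^*$ as in
Lemma~\ref{lem:prices}, and let $s$ be the sign vector of $\lambda^*$. Call $a$
\emph{heavy} if $q^*_a\ge\tau$. For heavy $a$, the posterior $p^*_a=x^*_a/q^*_a$
supports $a$ at $\lambda^*$.

We first pass to numbers of bounded bit length. For each heavy $a$ and each
$\theta$, choose an integer $0\le j\le\tau^{-2}$ such that $p^*_a(\theta)$ lies
in the interval $[j\tau\mu(\theta),(j+1)\tau\mu(\theta)]$. Consider all
$\lambda\in\Lambda_s$ and $(p_a)_{a\text{ heavy}}$ such that each $p_a$ supports
$a$ at $\lambda$ and has its entries in these intervals. They form a nonempty
polytope whose description has length polynomial in $N$ and $\log(1/\tau)$. Let
$(\lambda^\circ,p^\circ)$ be a vertex.

Then $\lambda^\circ\in Q$, so $\lambda^\circ\le\bar\lambda$. Both vectors have
polynomially bounded bit length. We can thus fix $\kappa$ in advance so that
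each coordinate of $\bar\lambda-\lambda^\circ$ is $0$ or lies in
$[2^{-\kappa},2^\kappa]$. By the property of $\mathcal G$, the algorithm tries
some $g$ with
\[
\lambda^\circ\ \le\ g\ \le\ \lambda:=(1-\eta)\lambda^\circ+\eta\bar\lambda .
\]
For heavy $a\in T$, let $\bar p_a$ support $a$ at $\bar\lambda$. Define
\[
x_a=\begin{cases}
q^*_a\bigl((1-\eta)p^\circ_a+\eta\bar p_a\bigr)&\text{if $a$ is heavy and }a\in T,\\
q^*_a\,p^\circ_a&\text{if $a$ is heavy and }a\notin T,\\
0&\text{otherwise.}
\end{cases}
\]
Actions in $T$ satisfy~\eqref{eq:obey} at $\lambda$ by linearity. The other
actions satisfy their inequalities because $\lambda^\circ\le g$. The conditions
on the masses $q_a$ hold because heavy actions keep their mass and all others
had mass less than $\tau$.

Finally, for heavy $a$, the entries $p^\circ_a(\theta)$ and $p^*_a(\theta)$
differ by at most $\tau\mu(\theta)$. Mixing in $\bar p_a$ changes an entry by at
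most $\eta\mu(\theta)/\tau=\tau\mu(\theta)$. So $x_a(\theta)$ is within
$2\tau q^*_a\mu(\theta)$ of $x^*_a(\theta)$. Summing gives
$\sum_ax_a\le(1+2\tau)\mu$ and $V(x)\ge\OPT-m\tau-2\tau$, as required. \qed
\end{proof}

\subsection{Necessity of the Exponent}

\begin{proposition}
Under ETH, there is no computable $f$ for which the guarantee of
Theorem~\ref{thm:approx} can be achieved in time $f(k)(N/\epsilon)^{o(k)}$, even
on plain instances.
\end{proposition}

\begin{proof}
Under ETH, one cannot decide in time $f(p)\nu^{o(p)}$ whether a graph on $\nu$
vertices has a clique of size $p$~\cite{CHKX}. Identify the vertices with
$1/\nu,2/\nu,\dots,1$, assume $2\le p\le\nu$, and put $\beta=1/(6p\nu)$.

We build a mixing problem with $\Delta=\beta^2/\nu^2$. For $1\le i\le p$, there
are marked materials $i^+,i^-$ of supply $2+2p\beta$ and cap $16$. The filler
has supply $32p$, so~\eqref{eq:values} applies. For each $i$, a \emph{selector}
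product has tag supply $7$, and its recipe consists of the multiples of
\[
\tg:7,\qquad i^+:1-t,\qquad i^-:t\qquad(t\in[0,1]).
\]
For each $i<j$, there is a material $b_{ij}$ of supply $\beta$. For each $i<j$
and each ordered pair $(\alpha,\alpha')$ of adjacent vertices, an \emph{edge}
product has tag supply $\beta$, and its recipe consists of the multiples of
\[
\tg:1,\quad b_{ij}:1,\quad i^+:1+\alpha,\quad i^-:2-\alpha,\quad
j^+:1+\alpha',\quad j^-:2-\alpha' .
\]
We say that this product assigns $\alpha$ to $i$ and $\alpha'$ to $j$.

Each displayed vector sums to $8$. Call the multiple used in a plan the
product's \emph{intensity}. For a product of intensity $\rho$ whose displayed
vector has entry $z$ at $c$, condition~\eqref{eq:adm} reads
\begin{equation}\label{eq:intensity}
16\rho z\le(16\rho+d_a)\ell_c .
\end{equation}
Let $Z_1=8p+8\beta\binom p2$.

Given a clique $\alpha_1,\dots,\alpha_p$, run selector $i$ at intensity $1$ with
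$t=\alpha_i$, and run the corresponding edge products at intensity $\beta$. Then
$\ell_{i^+}\ge1+\alpha_i$ and $\ell_{i^-}\ge2-\alpha_i$. So the plan is
admissible, and its size is $Z_1$.

Conversely, take an admissible plan of size at least $Z_1-4\beta$. Each selector
has intensity at least $1-\beta/2$, so
\[
\ell_{i^+}+\ell_{i^-}\le3+4p\beta+\beta/2 .
\]
For each $i<j$, the edge products have total intensity at least $\beta/2$.
Choose one with intensity at least $\beta/(2\nu^2)$. For it,
\eqref{eq:intensity} gives $\ell_c\ge z/(1+\beta/8)\ge z-\beta/4$. If two chosen
products assigned different vertices to $i$, we would get
$\ell_{i^+}+\ell_{i^-}\ge3+1/\nu-\beta/2=3+6p\beta-\beta/2$, a contradiction.
The chosen products thus describe a clique.

The normalized optima in the two cases differ by at least $8\beta/W$, which is
inverse polynomial in $\nu$, and $k=2p$. The sender's utility under a given
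scheme can be computed by linear programming. An algorithm as in the statement
would therefore contradict ETH. \qed
\end{proof}

\section{Failure of Approximation with Many Constrained Actions}\label{sec:many}

The constructions so far make the receiver indifferent between many actions. The
next result does not depend on how she resolves such ties.

\begin{theorem}\label{thm:gap}
Fix $\epsilon\in(0,1/2)$. For plain instances with a strictly state-matching
receiver, it is NP-hard to distinguish between the following cases.
\begin{description}
\item[Yes:] There is a scheme under which every best response of the receiver
gives the sender at least $1-\epsilon$.
\item[No:] $\OPT\le\epsilon$.
\end{description}
This holds even for instances in which every ex post IC outcome gives the sender
at most $\epsilon$.
\end{theorem}

\begin{proof}
The sender will have to choose which caps to fill, and he has only enough mass
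to fill a few of them. Fix a positive rational $\gamma\le\epsilon/4$.

We reduce from Label Cover. An instance is a graph with edge set $E$ and no
isolated vertices, an alphabet, and a nonempty set of allowed label pairs for
each edge. By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, for some
alphabet of constant size it is NP-hard to distinguish instances in which a
labeling satisfies all edges from those in which every labeling satisfies at
most a $\gamma^5/4$ fraction.

\emph{Construction.}
Each edge $e$ has a material $b_e$ of supply $1$. For each vertex $i$ and label
$\alpha$, there is a marked material $(i,\alpha)$ with cap $\gamma\deg(i)$. The
filler has supply $2\gamma|E|$. For each edge $e=(i,j)$ and allowed pair
$(\alpha,\alpha')$, there is a product whose recipe consists of the multiples of
\[
b_e:1,\qquad\tg:\rho,\qquad(i,\alpha):\frac{\rho}{2|E|},\qquad
(j,\alpha'):\frac{\rho}{2|E|}.
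\]
All tags and marked materials have supply $\rho$, and $\Delta=\rho$. We choose
$\rho$ so that these supplies and $\Delta$ sum to $\gamma$. Then
\[
2|E|\le W\le2(1+3\gamma)|E|\le4|E| .
\]

Apply Lemma~\ref{lem:sim}, and replace the resulting utility $u$ by
\[
u'(\theta_i,a_j)=u(\theta_i,a_j)
+\kappa\cdot\one[\,i=j\text{ and $a_j$ is a product}\,]-\kappa^2|i-j| .
\]
Here $0<\kappa\le1/n$ is a sufficiently small number of polynomial bit length.
The receiver is now strictly state-matching, and $u'$ differs from $u$ by at
most $\kappa$ in each entry.

\emph{Satisfiable instances.}
For each edge, use the displayed vector of the product selected by a satisfying
labeling. This plan has load $2\gamma|E|$. Every marked material has
$\ell_c\ge\rho/2$, and $U_cy_a(c)\le\rho/2$. Hence~\eqref{eq:adm} holds with a
factor $2$ to spare, even without diluent.

Take the outcome from the proof of Lemma~\ref{lem:sim}(b), but send each null
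state to its own action, and halve the prices. Under $u$, product signals still
satisfy~\eqref{eq:obey}. The signal of a used marked material satisfies it with
slack at least $\rho/4$ against every other action, so it also does under $u'$
when $\kappa$ is small. Every other non-product signal has price $0$ and
contains only its own state.

A product signal contains its own null state, of mass at least $\Delta/n$, and
no other null state. Passing to $u'$ therefore increases its slack against every
other action by at least $\kappa\Delta/n-\kappa^2nW$, which is positive for
small $\kappa$. Thus the outcome is IC under $u'$, and~\eqref{eq:obey} is strict
for product signals. By complementary slackness, every best response follows all
product recommendations. The sender's normalized utility is at least
$2|E|/W\ge1-3\gamma$.

\emph{Instances that are far from satisfiable.}
Let $S\subseteq C$ satisfy $\sum_{c\in S}U_c\le W$. For $\delta\ge0$, let
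$\mathrm{LP}(S,\delta)$ be the maximum of $V(x)$ over all outcomes with
\[
(u_a-u_b)\cdot x_a\ge-\delta\qquad
\text{for all products $a$ and all actions }b\notin S .
\]
Full revelation is feasible for this program. An outcome that is IC under $u'$
is feasible for $\mathrm{LP}(S,2\kappa W)$, where $S$ is the set of actions with
positive price. These actions are filled to their caps, so $S$ satisfies the
required bound.

We first bound $\mathrm{LP}(S,0)$. As in the proof of Lemma~\ref{lem:sim}(a),
each product signal is balanced and follows its recipe. By~\eqref{eq:tempt}, it
contains no marked material outside $S$. Let $S_i=\{\alpha:(i,\alpha)\in S\}$,
and call an edge $(i,j)$ \emph{covered} if $S_i\times S_j$ contains an allowed
pair. The material $b_e$ can appear in a product signal only if $e$ is covered.

We have
\[
\sum_{(i,j)\in E}(|S_i|+|S_j|)=\sum_i\deg(i)|S_i|\le W/\gamma\le4|E|/\gamma .
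\]
So at most $\gamma|E|$ edges have $|S_i|+|S_j|>4/\gamma^2$. Label each vertex
independently and uniformly from $S_i$, or arbitrarily if $S_i$ is empty. This
satisfies each remaining covered edge with probability at least $\gamma^4/4$, so
there are at most $\gamma|E|$ of those. In total, at most $2\gamma|E|$ edges are
covered, and
\[
\mathrm{LP}(S,0)\le4\gamma|E|+2\gamma\le3\gamma W .
\]

The constraint matrices of these programs do not involve $\kappa$ and have
polynomial encoding length, uniformly in $S$. By Cramer's rule,
Lemma~\ref{lem:sens} applies to all of them with a common bound $\beta$ of
polynomial bit length. Hence some $\kappa$ of polynomial bit length ensures
$\mathrm{LP}(S,2\kappa W)\le\mathrm{LP}(S,0)+\gamma W$ for all $S$. The
normalized optimum is then at most $4\gamma\le\epsilon$.

Finally, an ex post IC outcome is feasible for
$\mathrm{LP}(\emptyset,2\kappa W)$. The empty set covers no edge, so the same
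bound holds whether or not the Label Cover instance is satisfiable. \qed
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Where the Difficulty Comes From}

If $L_a=U_a$ for every action, then all $q_a$ are constants and~\eqref{eq:obey}
is linear in $(x,\lambda)$. The sender's problem is thus an LP both when the
receiver is unconstrained and when her action distribution is completely fixed.
The hard cases lie in between. There, the sender chooses which constraints to
make tight, which drives Theorem~\ref{thm:gap}. He also chooses both factors of
a product $q_a\lambda_b$, which drives Theorem~\ref{thm:exact}.

\subsection{When Do Constraints Help?}

Theorem~\ref{thm:benefit} implies that, unless $\mathrm{P}=\mathrm{NP}$, no
efficiently checkable condition is both necessary and sufficient for a given
tightening to leave the receiver at least as well off. It leaves room for useful
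sufficient conditions. The example in Section~\ref{sec:example} suggests that
these will have to restrict the constraints as well as the utilities, since its
receiver simply wants to guess the state.

\subsection{More Structured Receivers}

Our reductions use the full freedom of the state-matching condition, and those
in Section~\ref{sec:main} use states in which the receiver is indifferent. We do
not know the exact complexity when her utility is $1$ for matching the state and
$0$ otherwise, or when it is the negative squared distance to the state. In the
first case, irrational optima already occur. Theorem~\ref{thm:approx} applies to
both cases, and it would be interesting to know whether they admit an
approximation scheme for an unbounded number of constraints.

\end{document}
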